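# The Importance of Ranking Parameters on Typical Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is it still hard to explain a ranking when the table is typical rather than adversarial? Standke, Tziavelis, Gatterbauer and Kimelfeld showed that the SHAP score of a column weight, measured by its effect on top-$k$ membership, is #P-hard to compute whether rows are ranked by sum, by maximum, by minimum, or lexicographically. We study this problem on tables with $m$ columns and independent uniform entries from $\{1,\dots,q\}$, keeping the weight distribution arbitrary. In this setting the ranking functions separate.

Summation remains #P-hard on almost every table, even for $q=2$, top-1 membership, and nearly equal weights written in unary. When $q$ is polynomial in $m$, maximum and minimum are also #P-hard on almost every table, while lexicographic ranking becomes tractable. When $q$ is constant, these three functions admit an exact algorithm with expected time $m^{O(\log m)}$ for every efficiently computable effect function. This time is optimal under the randomized Exponential Time Hypothesis.

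## 1 Introduction

A ranking of the rows of a table usually depends on weights that someone has attached to its columns. To explain the ranking, one can ask how much each of these choices mattered. Standke et al. [18] formalize the question through the SHAP score [16], following the treatment of query parameters by Grohe et al. [11]. Alternative weights are drawn at random, an *effect function* measures the change in the ranking, and the expected change is divided among the weights.

Their analysis finds a common obstacle for all the ranking functions they consider. If the effect is the membership of a row in the top $k$, with $k$ given, then exact computation is #P-hard for $\mathsf{Sum}$, $\mathsf{Max}$, $\mathsf{Min}$ and the lexicographic order $\mathsf{Lex}$. The proof uses the incidence matrix of a CNF formula as the table. This leaves open whether hard tables are rare constructions or the normal case.

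**Typical tables.** An analyst chooses the weights but generally does not choose the data. We therefore draw the table at random and allow every weight distribution, including distributions chosen after seeing the table. A table is easy for an algorithm if the algorithm quickly answers all questions about it.

**Contributions.** Table 1 summarizes the results. The three kinds of ranking respond differently to the domain size $q$. More values make $\mathsf{Lex}$ easier and $\mathsf{Max}$ harder, while $\mathsf{Sum}$ is hard throughout.

| Ranking | Worst case [18] | Random table, constant $q$ | Random table, $q\ge m^{\Omega(1)}$ |
|---|---|---|---|
| $\mathsf{Sum}$, unary | #P-hard | #P-hard (Thm. 7) | #P-hard (Thm. 7) |
| $\mathsf{Max}$, $\mathsf{Min}$ | #P-hard | $m^{\Theta(\log m)}$ (Thms. 4, 12) | #P-hard (Thm. 10) |
| $\mathsf{Lex}$ | #P-hard | $m^{\Theta(\log m)}$ (Thms. 4, 12) | polynomial (Thm. 4) |

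*Table 1. Complexity of SHAP scores for top-$k$ membership, with $k$ given. Times are expectations over the table, and their lower bounds assume the randomized Exponential Time Hypothesis. On random tables, #P-hardness excludes polynomial time even on an inverse-polynomial fraction of tables, unless $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$.*

The upper bounds hold for every polynomial-time effect function, and also for the Shapley value of columns. The quasi-polynomial bound extends to *every* 0/1 table once each entry is flipped with a small constant probability. In particular, slight noise makes the hard tables of [18] quasi-polynomial for $\mathsf{Max}$ and $\mathsf{Lex}$.

The main technical result is the lower bound for $\mathsf{Sum}$. We show that, on almost every table, SHAP scores evaluate the multivariate weight enumerator of a linear code defined by the table. We then hide an arbitrary graph in this code while keeping the table statistically close to uniform.

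**Related work.** The hardness results for SHAP scores in [4, 11, 18, 19] concern worst-case inputs, as does the recent hardness result for the stability of a ranking [7]. Amarilli and Monet [3] study a counting problem in which the graph family is prescribed and the probabilities are adversarial, a division similar to ours. Matroid minors in random matrices are studied in [2, 8]. We need a polynomially large minor whose location is known to the reduction, and we plant it in the spirit of Ajtai's trapdoor generation [1].

The bound $m^{\Omega(\log m)}$ adapts worst-case to average-case reductions for counting cliques [5, 10] and bicliques [12]. The underlying self-reduction belongs to that line of work. We apply it at logarithmic pattern size and realize it through rankings.

**Organization.** Sections 2 and 3 introduce the terminology and the model. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the remaining questions. The longer proofs appear in the Appendix.

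## 2 Preliminaries

**Matrices and ranking functions.** We write $[n]=\{1,\dots,n\}$. A *table* is a rational $n\times m$ matrix $\mathbf M$. For $\mathbf u\in\mathbb Q^m$, the matrix $\mathbf M\circ\mathbf u$ is obtained by multiplying column $j$ by $u_j$. A ranking function $r$ maps a table to a permutation $\pi$, where $\pi(i)$ is the position of row $i$. Ties favor the smaller row index.

We consider $\mathsf{Sum}$ and $\mathsf{Lex}$ in ascending order, and $\mathsf{Max}$ in both directions. Negating the weights turns $\mathsf{Min}$ into $\mathsf{Max}$ in the opposite direction, so we do not treat $\mathsf{Min}$ separately.

**Effect functions.** An effect function $e$ assigns a rational number to $\pi$ in polynomial time. It may depend on a reference ranking $\pi_0$ and on further parameters. Our lower bounds use *top-$k$ membership* of a given row $i$:
$$e^k_{\mathsf{top}}(\pi)=\mathbb 1_{\pi(i)\le k}-\mathbb 1_{\pi_0(i)\le k}.$$

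**SHAP scores and Shapley values.** The Shapley value of player $j$ in a game $\nu:2^{[m]}\to\mathbb Q$ is
$$\sum_{C\subseteq[m]\setminus\{j\}}\frac{|C|!\,(m-|C|-1)!}{m!}\bigl(\nu(C\cup\{j\})-\nu(C)\bigr).$$
The $m$ values add up to $\nu([m])-\nu(\emptyset)$.

Let $\Pi$ be a product of explicitly listed finite distributions, one per column, and let $\mathbf w$ be in its support. The three problems of [18] are the following.

- $\mathsf{EXP}\langle r,e\rangle$ asks for $\mathbb E_{\mathbf u\sim\Pi}[e(r(\mathbf M\circ\mathbf u))]$.
- $\mathsf{SHAP}\langle r,e\rangle$ asks for a Shapley value in the game $\nu(C)=-\mathbb E[e(r(\mathbf M\circ\mathbf u))\mid u_j=w_j\text{ for all }j\in C]$.
- $\mathsf{Shapley}\langle r,e\rangle$ asks for a Shapley value in the game $\nu(C)=-e(r(\mathbf M|_C))$, where $\mathbf M|_C$ retains the columns in $C$.

**Complexity assumptions.** The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$. By sparsification [15], it implies the same statement for formulas with $O(v)$ clauses. A quantity is *negligible* if it is at most $2^{-m^{\Omega(1)}}$. All estimates are for sufficiently large $m$.

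## 3 Framework and Computational Problems

**Random tables.** Fix functions $n=n(m)$ and $q=q(m)$, computable in time polynomial in $m$, with
$$m\le n\le m^{O(1)},\qquad 2\le q\le m^{O(1)}.$$
A *uniform table* is a uniformly random element of $[q]^{n\times m}$.

**The cost of a table.** A *query* consists of the input other than the table, namely $\Pi$, $\mathbf w$, the column, and the parameters of the effect. For $\mathsf{Sum}$, weights are integers in unary. We consider queries of length at most $m^c$. Our upper bounds hold for every constant $c$, and our lower bounds for every sufficiently large constant $c$.

**Definition 1.** Consider deterministic algorithms that are correct on all inputs. The *cost* of an algorithm on $\mathbf M$ is its maximum running time over the queries on $\mathbf M$.

1. A problem is *sometimes solvable in time $T(m)$* if some algorithm has cost at most $T(m)$ on an $m^{-O(1)}$ fraction of $[q]^{n\times m}$, for all large $m$.
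2. A problem is *#P-hard on almost every table* if it is not sometimes solvable in polynomial time, unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.

**Observation 2.** *Suppose that a randomized polynomial-time reduction maps every instance of a #P-hard problem to a table of polynomially related size, at negligible statistical distance from uniform. Suppose also that, except with negligible probability, it obtains the correct answer from queries on that table. Then the queried problem is #P-hard on almost every table.*

*Proof.* Let an algorithm have cost at most $m^a$ on an $m^{-a}$ fraction of tables. Run the reduction $m^{a+1}$ times, abandoning a run when a query exceeds the time limit. With probability $1-o(1)$, some run finishes and all finished runs are correct. ∎

**Signed masses.** As in [4, 19], summing SHAP scores yields an expectation. Interpolation then allows negative "probabilities" without changing the table.

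**Lemma 3.** *Given $\mathbf M$, $i$, $k$, finite sets $U_j$ of weights, and functions $\mu_j:U_j\to\mathbb Q$, we can compute*
$$W(\mu)=\sum_{\mathbf u\in U_1\times\dots\times U_m}\mathbb 1_{r(\mathbf M\circ\mathbf u)(i)\le k}\prod_j\mu_j(u_j)$$
*in polynomial time using $\mathsf{SHAP}\langle r,e^k_{\mathsf{top}}\rangle$ queries on $\mathbf M$ with weights from the sets $U_j$.*

*Proof.* If all masses are positive, normalize them to a distribution and pick any $\mathbf w$ in its support. The $m$ SHAP scores add up to $\mathbb P[r(\mathbf M\circ\mathbf u)(i)\le k]-\mathbb 1_{r(\mathbf M\circ\mathbf w)(i)\le k}$, which gives $W(\mu)$.

In general, add $t$ to every mass. The resulting value is a polynomial in $t$ of degree at most $m$. Evaluate it at $m+1$ integers that make all masses positive, and interpolate at $t=0$. ∎

**A detailed example.** Consider the following table with weights $(6,5,4,4)$.

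| id | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $\mathsf{Max}$ | $\mathsf{Sum}$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 1 | 1 | 1 | 12 | 25 |
| 2 | 1 | 2 | 2 | 1 | 10 | 28 |
| 3 | 2 | 2 | 1 | 2 | 12 | 34 |
| 4 | 1 | 1 | 1 | 2 | 8 | 23 |

Under $\mathsf{Lex}$, the first two columns separate all rows. Under $\mathsf{Max}$, the two heaviest columns settle every row that has a 2 in either of them, and one more column settles row 4. Column 3 is redundant in both cases. Under $\mathsf{Sum}$, removing column 3 reverses rows 1 and 2. The next section shows that the redundancy seen for $\mathsf{Lex}$ and $\mathsf{Max}$ is typical, simultaneously for all weight vectors.

## 4 Exact Algorithms for Typical Tables

Our algorithm does not need uniform entries. Let $0<\eta<1$. A random table with independent entries of polynomial length is *$\eta$-diffuse* if it meets the condition for its ranking function.

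- For $\mathsf{Lex}$, no entry takes any single value with probability above $\eta$.
- For $\mathsf{Max}$, the entries of each column lie in a fixed closed interval. For each endpoint of that interval, each entry differs from it with probability at most $\eta$.

**Theorem 4.** *Let $r$ be $\mathsf{Lex}$ or $\mathsf{Max}$, and let $e$ be any effect function. On $\eta$-diffuse tables, $\mathsf{EXP}\langle r,e\rangle$, $\mathsf{SHAP}\langle r,e\rangle$ and $\mathsf{Shapley}\langle r,e\rangle$ have algorithms of expected cost*
$$m^{O(1+\log m/\log(1/\eta))}.$$
*On uniform tables, the cost is thus $m^{O(1+\log m/\log q)}$ for $\mathsf{Lex}$ and $m^{O(q\log m)}$ for $\mathsf{Max}$.*

Flipping each entry of an arbitrary 0/1 table with probability $\delta\le1/2$ gives a $(1-\delta)$-diffuse table for both functions. Its expected cost is therefore $m^{O(\log m/\delta)}$.

### 4.1 Tables of Small Breadth

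A *selection* is a set of pairs $(j,u)$ with distinct columns $j$ and rational weights $u$. For $\mathsf{Max}$, its *state* is the vector of row maxima over the selected weighted columns, with $\max\emptyset=-\infty$. For $\mathsf{Lex}$, its state is the order with ties obtained by comparing these columns from left to right.

The *breadth* $b(\mathbf M)$ is the least $b$ such that every selection has a subset of size at most $b$ with the same state. The term is borrowed from lattice theory.

**Lemma 5.** *For $\mathsf{Lex}$ and $\mathsf{Max}$, all three problems are solvable in time $N^{O(1+b(\mathbf M))}$, where $N$ is the input length.*

*Proof.* Scan the columns from left to right, storing the probability of each reachable state. A state and the next weighted column determine the next state, and the final state determines the ranking. Every reachable state is generated by at most $b(\mathbf M)$ of the column–weight pairs in the input. Hence at most $(N+1)^{b(\mathbf M)}$ states are stored. This solves $\mathsf{EXP}$, without needing to know the breadth.

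For a Shapley value of player $j$, it suffices to compute, for each $t$, the sums of $\nu(C)$ and of $\nu(C\cup\{j\})$ over the $t$-element sets $C\not\ni j$. We add the coalition size to the state and sum the probabilities over coalitions. In $\mathsf{SHAP}$, a column has its reference weight if it joins the coalition and a random weight otherwise. In $\mathsf{Shapley}$, it has weight 1 if it joins and is skipped otherwise. We run the scan once with $j$ forced in and once with $j$ forced out. ∎

Since $b(\mathbf M)\le\min(n,m)$, the lemma also covers the bounded-dimension cases of [18] for these ranking functions.

### 4.2 From Randomness to Small Breadth

The next argument is a variant of the usual bound on the clique number of a random graph.

**Lemma 6.** *An $\eta$-diffuse table satisfies $\mathbb P[b(\mathbf M)\ge2K]\le(2mn^2)^K\eta^{K^2}$ for every integer $K\ge 1$.*

*Proof.* If $b(\mathbf M)\ge2K$, there is a selection of size at least $2K$ such that no proper subset has the same state.

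For $\mathsf{Lex}$, every column of this selection has nonzero weight and breaks a tie left by the earlier ones. After its first $K$ columns, there are consequently at most $n-K$ classes of tied rows. So some forest on the rows has $K$ edges whose endpoints agree in all these $K$ columns. There are at most $m^Kn^{2K}$ choices of columns and forest. Exposing entries outward from the roots shows that each choice has probability at most $\eta^{K^2}$.

For $\mathsf{Max}$, define the *cap* of $(j,u)$ as the maximum of $ux$ over the interval of column $j$, and choose an endpoint attaining it. Consider the $K$ pairs with the largest caps. If a row has the chosen endpoint in any of these columns, then these columns already determine its maximum. Each other row needs at most one additional pair. Since the selection cannot be reduced below $2K$ pairs, at least $K$ rows miss all $K$ chosen endpoints. There are at most $(2m)^Kn^K$ choices of columns, endpoints and rows, each of probability at most $\eta^{K^2}$. ∎

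*Proof of Theorem 4.* By Lemmas 5 and 6, the expected cost is at most $m^{C}\sum_{K\ge0}m^{CK}\eta^{K^2}$ for a constant $C$. Let $K_0=\lceil\log(2m^C)/\log(1/\eta)\rceil$. A term with $K\ge K_0$ is at most $2^{-K}$, and the earlier terms sum to $m^{O(K_0)}$. Uniform tables have $\eta=1/q$ for $\mathsf{Lex}$ and $\eta=1-1/q$ for $\mathsf{Max}$. ∎

## 5 Intractable Cases for Typical Tables

We now prove the lower bounds in Table 1.

### 5.1 Ranking by Summation

**Theorem 7.** *For every domain size $q(m)$, the problem $\mathsf{SHAP}\langle\mathsf{Sum},e^1_{\mathsf{top}}\rangle$ is #P-hard on almost every table. For every fixed $\varepsilon>0$, this holds even if all weights are positive integers in unary and lie within a factor $1+\varepsilon$ of each other.*

We reduce from counting the minimum-cardinality $(s,t)$-cuts of an undirected graph, which is #P-hard [17]. We may assume that the graph is connected. By attaching leaves, we may also assume that it has a large number $g$ of vertices and fewer than $g^2$ edges.

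Set $m=g^{12}$ and $d=g^4$, and let $p$ be the smallest prime factor of $q$. For a table $\mathbf M$, define the $d\times m$ integer matrix
$$A_{ij}=\mathbf M_{i+1,j}-\mathbf M_{1,j},$$
and denote its columns by $\mathbf a_j$.

The reduction uses two lemmas. The first shows that queries about row 1 evaluate a weight enumerator of the code generated by $A$ modulo $p$. Its proof is in Appendix A.

**Lemma 8.** *For all but a negligible fraction of tables, the following holds. Given integers $0\le\alpha_j,\beta_j\le2^m$ for $j\le m/2$, we can compute*
$$Z=\sum_{\sigma\in\mathbb F_p^d}\ \prod_{j\le m/2}\begin{cases}\alpha_j&\text{if }\sigma\cdot\mathbf a_j\equiv0\pmod p,\\ \beta_j&\text{otherwise}\end{cases}$$
*in polynomial time, using queries on $\mathbf M$ of the kind allowed in Theorem 7.*

The second lemma hides prescribed vectors in $A$. Its proof is a second-moment argument in the style of the leftover hash lemma [14].

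**Lemma 9.** *Given $T_1,\dots,T_\ell\in\mathbb F_p^g$ with $\ell\le g^2$, we can sample in polynomial time a table $\mathbf M$, a set $S$ of $d-g$ column indices in $(\ell,m/2]$, and a matrix $P\in\mathbb F_p^{g\times d}$ of rank $g$, such that*
$$P\mathbf a_j\equiv T_j\quad(j\le\ell),\qquad P\mathbf a_j\equiv0\quad(j\in S).$$
*The table is at negligible statistical distance from uniform. Except with negligible probability, the columns $\mathbf a_j$ with $j\in S$ are linearly independent modulo $p$.*

*Proof.* We first sample $A$ modulo $p$, and work over $\mathbb F_p$.

1. Draw all columns after the first $\ell$ uniformly. Arrange the first $2(d-g)$ of them in pairs.
2. Form $S$ by choosing one column from each pair uniformly.
3. By a fixed rule, choose $g$ independent vectors from $V_S=\{\sigma:\sigma\cdot\mathbf a_j=0\text{ for all }j\in S\}$ as the rows of $P=P_S$.
4. For $j\le\ell$, draw $\mathbf a_j$ uniformly among the solutions of $P_S\mathbf a_j=T_j$.

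The columns in $S$ are dependent with probability at most $\sum_{i<d-g}p^{i-d}\le2^{-g}$, which is negligible.

Relative to the uniform distribution, the sampled matrix has density
$$D(A)=p^{g\ell}\,\mathbb P_S[P_S\mathbf a_j=T_j\text{ for all }j\le\ell].$$
For uniform $A$ we have $\mathbb E D=1$. To bound $\mathbb E D^2$, take independent choices $S,S'$ and condition on the columns of step 1. If $V_S\cap V_{S'}=\{0\}$, the $2g$ rows of $P_S$ and $P_{S'}$ are independent, so both systems of equations hold with probability $p^{-2g\ell}$. Otherwise, both hold with probability at most $p^{-g\ell}$. Hence
$$\operatorname{Var}D\le p^{g\ell}\,\mathbb P[V_S\cap V_{S'}\ne\{0\}].$$

The set $S\cup S'$ has $d-g+\Delta$ elements, where $\Delta\sim\mathrm{Bin}(d-g,1/2)$. A union bound over nonzero vectors bounds the last probability by
$$\mathbb E[p^{g-\Delta}]\le p^g(3/4)^{d-g}.$$
Since $p^{g\ell+g}=2^{O(g^3\log g)}$ and $d=g^4$, the variance is negligible. So is the statistical distance, which is at most $\frac12\sqrt{\operatorname{Var}D}$.

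Finally, draw row 1 and the rows after $d+1$ uniformly. Draw each remaining entry uniformly from the residue class in $[q]$ prescribed by row 1 and $A$. As $p$ divides $q$, this step maps a uniform matrix over $\mathbb F_p$ to a uniform table. It cannot increase statistical distance. ∎

*Proof of Theorem 7.* Apply Lemma 9 with one vector $\mathbf e_x-\mathbf e_{x'}$ for each edge $xx'$ and one further vector $\mathbf e_s-\mathbf e_t$, where the $\mathbf e_x$ are unit vectors. Let $\lambda=2^m$. In Lemma 8, choose $(\alpha_j,\beta_j)$ as

- $(1,0)$ for $j\in S$,
- $(\lambda,1)$ for the columns of edges,
- $(0,1)$ for the column of $\mathbf e_s-\mathbf e_t$, and
- $(1,1)$ for all other columns.

When the columns in $S$ are independent, the vectors orthogonal to them are exactly $\sigma=P^{\mathsf T}\mathbf y$ with $\mathbf y\in\mathbb F_p^g$. For such a vector, $\sigma\cdot\mathbf a_j=\mathbf y\cdot T_j$ for $j\le\ell$. Thus, except with negligible probability, we obtain
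$$Z=\sum_{\mathbf y\in\mathbb F_p^g,\ y_s\ne y_t}\lambda^{\#\{\text{edges }xx'\,:\ y_x=y_{x'}\}}.$$
As $\lambda>p^g$, the leading digit of $Z$ in base $\lambda$ counts the colorings with $y_s\ne y_t$ that have the fewest bichromatic edges.

In any coloring with $y_s\ne y_t$, the edges leaving the color class of $s$ form an $(s,t)$-cut, and so do the edges leaving the class of $t$. The minimum number of bichromatic edges is therefore the minimum cut size. At this minimum, both cuts equal the set of all bichromatic edges. No edge leaves a third class, so by connectivity only two colors occur. The leading digit is thus $p(p-1)$ times the number of minimum cuts. Observation 2 completes the proof. ∎

### 5.2 Ranking by Maximum over Large Domains

For $\mathsf{Max}$, the exponent in Theorem 4 grows with $q$. This reflects a real change in complexity.

**Theorem 10.** *Let $q\ge m^\gamma$ for a constant $\gamma>0$. Then $\mathsf{SHAP}\langle\mathsf{Max},e^k_{\mathsf{top}}\rangle$ is #P-hard on almost every table, with $k=1$ in ascending order and $k=n-1$ in descending order.*

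We use the first column to fix a threshold. Given $n'<n$, rank the rows by column 1 alone. Starting from the low-score end of this ranking, call the first $n'$ rows *contenders* and the next row the *target*. Let $\theta\ge1$ be the target's entry in column 1.

**Observation 11.** *Give column 1 weight 1. Suppose that, outside column 1, all weighted entries of the target are below $\theta$ and no weighted entry equals $\theta$. Then the rows on the low-score side of the target are exactly the contenders whose weighted entries outside column 1 are all below $\theta$.*

Indeed, the target keeps score $\theta$ and other scores can only increase. A comparison with the target changes exactly when a contender's score rises above $\theta$.

*Proof of Theorem 10.* We reduce from counting the edge covers of a simple graph, which is #P-hard [6]. For a graph with $g\ge2$ vertices, choose $m$ polynomial in $g$ with $m\ge g^4$ and $q\ge g$. Draw a uniform table, and identify the vertices with $n'=g$ contenders.

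Let $\tau=q-\lfloor q/g\rfloor$. A column $j\ge2$ *represents* an edge if, among the contenders and the target, exactly the two endpoints have entries above $\tau$. An entry exceeds $\tau$ with probability between $1/(2g)$ and $1/g$. Each column therefore represents a given edge, independently, with probability at least
$$(2g)^{-2}(1-1/g)^{g-1}\ge\frac1{12g^2}.$$
Except with negligible probability, every edge is represented.

Choose one column per edge and give it weight $0$ or $\theta/(\tau+\frac12)$, with equal probability. Give column 1 weight 1 and all other columns weight 0. By Observation 11, the target is at the low-score end exactly when the edges of nonzero weight cover all vertices. This event is top-1 membership in ascending order, and the complement of top-$(n-1)$ membership in descending order. Lemma 3 gives its probability and hence the number of edge covers. Now apply Observation 2. ∎

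### 5.3 Maximum and Lexicographic Ranking over Small Domains

It remains to show that quasi-polynomial time is necessary for constant $q$.

**Theorem 12.** *Assume rETH. Let $q\ge2$ be constant, let $r$ be $\mathsf{Lex}$ or $\mathsf{Max}$ in either direction, and let $k$ be part of the input. Then $\mathsf{SHAP}\langle r,e^k_{\mathsf{top}}\rangle$*

1. *has no algorithm of expected cost $m^{o(\log m)}$ on uniform tables, and*
2. *is not sometimes solvable in time $m^{o(\sqrt{\log m})}$.*

We pass through a counting problem on 0/1 matrices $X$. For a set $C$ of columns, let $s_X(C)$ be the number of rows that have 1 in every column of $C$, and put
$$F_h(X)=\sum_{|C|=h}s_X(C)^h.$$
Call $X$ *$q$-random* if its entries are independent and equal 1 with probability $1/q$. The following two lemmas, and the theorem, are proved in Appendix B.

**Lemma 13.** *From a 0/1 matrix $X$ with $n'<n$ rows and $m'\le m/(2q)$ columns, we can sample a table $\mathbf M$ in polynomial time such that $\mathbf M$ is uniform whenever $X$ is $q$-random. Except for a detectable failure of probability $2^{-\Omega(m)}$, we can then compute $F_h(X|_J)$, for any $h\le m$ and any set $J$ of columns, in polynomial time using queries on $\mathbf M$.*

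**Lemma 14.** *Let $1\le h\le v$. Satisfiability of a 3-CNF formula with $v$ variables and $O(v)$ clauses reduces, with error at most $1/20$, to evaluating $F_h$ on $2^{O(h^2)}$ matrices. Each matrix is individually $q$-random and has at most $h\,2^{O(v/h)}$ rows and columns. The reduction takes time $2^{O(h^2+v/h)}$.*

## 6 Conclusions

We determined how the hardness of SHAP scores for top-$k$ membership behaves on uniform tables with constant or polynomial domains. Summation is hard on almost every table. For maximum and lexicographic rankings, the complexity depends on the domain size, in opposite directions. On small domains, a simple dynamic program has optimal expected cost up to the constant in the exponent, assuming rETH.

Several questions remain. Our lower bounds choose the weight distribution after seeing the table, so they do not cover a fixed distribution or the Shapley value of columns. They also leave open the maximum displacement and Hamming distances, and fixed $k$ for $\mathsf{Lex}$ and ascending $\mathsf{Max}$ on small domains. Finally, we do not know whether $\sqrt{\log m}$ can be replaced by $\log m$ in the second part of Theorem 12.

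## References

[1] M. Ajtai. Generating hard instances of the short basis problem. ICALP, 1999.

[2] J. Altschuler and E. Yang. Inclusion of forbidden minors in random representable matroids. arXiv:1507.05332.

[3] A. Amarilli and M. Monet. Weighted counting of matchings in unbounded-treewidth graph families. MFCS, 2022.

[4] M. Arenas, P. Barceló, L. Bertossi and M. Monet. On the complexity of SHAP-score-based explanations: Tractability via knowledge compilation and non-approximability results. JMLR 24, 2023.

[5] E. Boix-Adserà, M. Brennan and G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. FOCS, 2019.

[6] R. Bubley and M. Dyer. Graph orientations with no sink and an approximation for a hard case of #SAT. SODA, 1997.

[7] H. Chen and H. V. Jagadish. The general stability of ranking. arXiv:2607.01546.

[8] C. Cooper, A. Frieze and W. Pegden. Minors of a random binary matroid. arXiv:1612.02084.

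[9] D. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. PNAS 102, 2005.

[10] O. Goldreich. On counting $t$-cliques mod 2. ECCC, 2020.

[11] M. Grohe, B. Kimelfeld, P. Lindner and C. Standke. The importance of parameters in database queries. ICDT, 2024.

[12] S. Hirahara and N. Shimizu. Nearly optimal average-case complexity of counting bicliques under SETH. SODA, 2021.

[13] R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. SODA, 2019.

[14] R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.

[15] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? JCSS 63, 2001.

[16] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.

[17] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. SIAM J. Comput. 12, 1983.

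[18] C. Standke, N. Tziavelis, W. Gatterbauer and B. Kimelfeld. The importance of parameters in ranking functions. arXiv:2601.06001.

[19] G. Van den Broeck, A. Lykov, M. Schleich and D. Suciu. On the tractability of SHAP explanations. JAIR 74, 2022.

[20] A. C. Yao. Theory and applications of trapdoor functions. FOCS, 1982.

## A Proofs Omitted from Section 5.1

We prove Lemma 8 in three steps. We first tie $d+1$ rows for first place. We then use this tie to count solutions of integer equations. Finally, Fourier analysis turns these counts into sums over $\mathbb F_p^d$. Recall that $d=m^{1/3}$ and $|A_{ij}|<q$.

### A.1 Tying Rows for First Place

The following is a form of the neighborliness of random polytopes (cf. [9]), with a nearly constant weight vector.

**Lemma 15.** *For all but a negligible fraction of tables, we can compute in polynomial time a vector $\mathbf z\in\mathbb Q^m$ such that $\|\mathbf z-\mathbf 1\|_\infty=O(m^{-1/15})$, $A\mathbf z=0$, and $(\mathbf M\mathbf z)_i\ge(\mathbf M\mathbf z)_1+1$ for all $i>d+1$.*

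*Proof.* Let $Y_{ij}=(2\mathbf M_{ij}-q-1)/(q-1)$. These variables are independent, lie in $[-1,1]$, have mean zero, and have variance at least $1/3$. Let $Y_0$ consist of the first $d+1$ rows of $Y$. Set $\Gamma=Y_0Y_0^{\mathsf T}$ and $\kappa=\lceil m^{3/5}\rceil$.

By Hoeffding's inequality, all entries of $\Gamma-\mathbb E\Gamma$ and of $Y_0\mathbf 1$ have absolute value at most $\kappa$, except with negligible probability. The matrix $\mathbb E\Gamma$ is diagonal with diagonal entries at least $m/3$, and $(d+1)\kappa=o(m)$. Hence all eigenvalues of $\Gamma$ are at least $m/4$. Define
$$\mathbf c=\Gamma^{-1}(Y_0\mathbf 1+3\kappa\mathbf 1),\qquad \mathbf z=\mathbf 1-Y_0^{\mathsf T}\mathbf c.$$
Then $Y_0\mathbf z=-3\kappa\mathbf 1$, which implies $A\mathbf z=0$. Moreover,
$$\|\mathbf z-\mathbf 1\|_\infty\le\|\mathbf c\|_1\le\sqrt{d+1}\,\|\mathbf c\|_2\le\frac{16(d+1)\kappa}{m}=O(m^{-1/15}).$$

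The remaining rows are independent of $\mathbf z$. By Hoeffding's inequality, they all satisfy $|(Y\mathbf z)_i|\le\kappa$, except with negligible probability. For these rows, $(\mathbf M\mathbf z)_i-(\mathbf M\mathbf z)_1\ge\frac{q-1}{2}\cdot2\kappa\ge1$. ∎

### A.2 From Top-1 Membership to Equations

**Lemma 16.** *Suppose that $\mathbf M$ satisfies Lemma 15, and let $R\le m^{O(1)}$ be a positive integer. There is a vector $\mathbf b\in p\mathbb Z^d$ with $\|\mathbf b\|_\infty\le mqp$ such that, for any given functions $\mu_j:\{-R,\dots,R\}\to\mathbb Q$, we can compute*
$$I(\mu)=\sum_{\mathbf x:\ A\mathbf x+\mathbf b=0}\ \prod_j\mu_j(x_j)$$
*in polynomial time using queries of the kind allowed in Theorem 7.*

*Proof.* Set $H=2mq(p+R)$, $u^0_j=p\lfloor Hz_j/p\rfloor$ and $\mathbf b=A\mathbf u^0$. The vector $\mathbf b$ is divisible by $p$. Since $\mathbf b=A(\mathbf u^0-H\mathbf z)$, it satisfies the stated bound.

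Consider weights $\mathbf u=\mathbf u^0+\mathbf x$ with $\mathbf x\in\{-R,\dots,R\}^m$. They are polynomially bounded integers of the form $(1\pm o(1))H$. The score of every row after $d+1$ exceeds that of row 1 by at least $H-mq(p+R)>0$. Row 1 wins ties, so it is first exactly when $A\mathbf x+\mathbf b\ge0$.

For an integer $y>0$, give weight $u_j^0+x$ the mass $\mu_j(x)\,y^{x(\mathbf 1\cdot\mathbf a_j)}$. After multiplication by $y^{\mathbf 1\cdot\mathbf b}$, Lemma 3 yields
$$\sum_{\mathbf x:\ A\mathbf x+\mathbf b\ge0}y^{\mathbf 1\cdot(A\mathbf x+\mathbf b)}\prod_j\mu_j(x_j).$$
This is a polynomial in $y$ of degree at most $dmq(R+p)$. Its constant term is $I(\mu)$, which we obtain by interpolation. ∎

### A.3 From Equations to the Weight Enumerator

We use the second half of the columns to concentrate a Fourier integral near a lattice. Similar localization is used in discrepancy theory [13]. Let $\rho=1/(100dmq)$.

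**Lemma 17.** *For all but a negligible fraction of tables, every $\xi\in[-\frac12,\frac12]^d$ with $\|\xi\|_\infty\ge\rho$ has a column $j>m/2$ with $\operatorname{dist}(\xi\cdot\mathbf a_j,\mathbb Z)\ge\rho/4$.*

*Proof.* Cover the set of these $\xi$ by $2^{O(d\log m)}$ cubes of side $\rho/(4dq)$, and choose a representative of the set in each cube.

Fix a representative $\xi$ and a coordinate with $|\xi_i|\ge\rho$. Increasing $\mathbf M_{i+1,j}$ by one changes $\xi\cdot\mathbf a_j$ by $\xi_i$. With the other entries fixed, two consecutive values therefore cannot both give distance below $\rho/2$ from $\mathbb Z$. Each column thus gives distance at least $\rho/2$, independently, with probability at least $\lfloor q/2\rfloor/q\ge1/3$.

The probability that some representative has no such column $j>m/2$ is at most $2^{O(d\log m)}(2/3)^{m/2}$, which is negligible. Moving within a cube changes $\xi\cdot\mathbf a_j$ by at most $\rho/4$. ∎

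*Proof of Lemma 8.* Assume that $\mathbf M$ satisfies Lemmas 15 and 17. Set
$$L=m^3/\rho^2,\qquad R=(2L+1)p,\qquad \delta=\exp(-m^3/4),$$
and take $\mathbf b$ from Lemma 16. Write $\chi(t)=\exp(2\pi\mathrm it)$ and $\varphi_j(t)=\sum_x\mu_j(x)\chi(xt)$. Orthogonality gives
$$I(\mu)=\int_{(\mathbb R/\mathbb Z)^d}\chi(\omega\cdot\mathbf b)\prod_j\varphi_j(\omega\cdot\mathbf a_j)\,d\omega.\tag{1}$$

**A test for divisibility.** Let
$$f(t)=\Bigl|\frac1p\sum_{l=0}^{p-1}\chi(lt)\Bigr|^2,\qquad \psi(t)=\sum_{l=L+1}^{2L+1}\binom{2L+1}{l}f(t)^l(1-f(t))^{2L+1-l}.$$
Both functions take values in $[0,1]$. Suppose that $t=(a+\zeta)/p$ with $a\in\mathbb Z$ and $|\zeta|\le1/100$. The average in the definition of $f$ is then within $2\pi/100$ of $\mathbb 1_{p\mid a}$, so $|f(t)-\mathbb 1_{p\mid a}|\le0.14$. As $\psi(t)$ is the probability of a majority of successes in $2L+1$ trials with success probability $f(t)$, Hoeffding's inequality gives
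$$|\psi(t)-\mathbb 1_{p\mid a}|\le\exp(-L/2)\le\delta.\tag{2}$$

**Choice of the masses.** We specify $\mu_j$ through
$$\varphi_j(t)=\begin{cases}\beta_j+(\alpha_j-\beta_j)\psi(t)&\text{if }j\le m/2,\\ \cos^{2L}(\pi pt)&\text{if }j>m/2.\end{cases}$$
These are trigonometric polynomials with frequencies in $[-R,R]$ and rational coefficients computable in polynomial time. Let $I$ be the resulting value of (1), and let $I_0$ be its value when all $\alpha_j$ and $\beta_j$ are replaced by 1. Lemma 16 computes both rational numbers. We claim that $Z$ is the integer nearest to $p^dI/I_0$.

Substitute $\omega=(\sigma+\xi)/p$, where $\sigma\in\{0,\dots,p-1\}^d$ and $\xi\in[-\frac12,\frac12)^d$. Put
$$\Lambda(\xi)=\prod_{j>m/2}\cos^{2L}(\pi\,\xi\cdot\mathbf a_j),\qquad \Psi(\xi)=\sum_\sigma\prod_{j\le m/2}\varphi_j\Bigl(\frac{(\sigma+\xi)\cdot\mathbf a_j}{p}\Bigr).$$
Since $p$ divides $\mathbf b$, we obtain
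$$p^dI=\int\chi(\xi\cdot\mathbf b/p)\Lambda(\xi)\Psi(\xi)\,d\xi,\qquad I_0=\int\chi(\xi\cdot\mathbf b/p)\Lambda(\xi)\,d\xi.$$

**The error.** Both $\Psi(\xi)$ and $Z$ lie in $[0,B]$, where $B=p^d2^{m^2}$.

If $\|\xi\|_\infty<\rho$, then $|\xi\cdot\mathbf a_j|\le1/100$ for all $j$. By (2), every factor in $\Psi(\xi)$ is within $2^m\delta$ of the corresponding factor in $Z$. All factors lie in $[0,2^m]$, so $|\Psi(\xi)-Z|\le mB\delta$.

If $\|\xi\|_\infty\ge\rho$, then Lemma 17 and the inequality $\cos^2(\pi x)\le1-4\operatorname{dist}(x,\mathbb Z)^2$ give $\Lambda(\xi)\le\exp(-L\rho^2/4)=\delta$. The two cases together show that
$$|p^dI-ZI_0|\le mB\delta.\tag{3}$$

**The denominator.** For $\|\xi\|_\infty<\rho$ we have $|\xi\cdot\mathbf b/p|\le d\rho mq=1/100$, so the real part of $\chi(\xi\cdot\mathbf b/p)$ is at least $1/2$. For $\|\xi\|_\infty\le\rho/L$ we also have $|\xi\cdot\mathbf a_j|\le1/(100mL)$, and hence
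$$\Lambda(\xi)\ge1-\frac{mL\pi^2}{(100mL)^2}\ge\frac12.$$
The region $\|\xi\|_\infty\ge\rho$ contributes at most $\delta$ in absolute value. Consequently,
$$I_0\ge\tfrac14(2\rho/L)^d-\delta\ge2^{-O(d\log m)}.$$
Dividing (3) by $I_0$ gives $|p^dI/I_0-Z|\le2^{O(m^2)}\exp(-m^3/4)<1/2$, as claimed. ∎

## B Proofs Omitted from Section 5.3

*Proof of Lemma 13.* Draw column 1 uniformly. For $\mathsf{Max}$, define $n'$ contenders and a target as in Section 5.2. For $\mathsf{Lex}$, the contenders are rows $1,\dots,n'$ and the target is row $n'+1$. In both cases, let $\theta$ be the target's entry in column 1.

Draw the rest of the target row uniformly. Except with probability $2^{-\Omega(m)}$, at least $m'$ of these entries equal 1. If not, complete the table uniformly and report failure. Otherwise, identify the first $m'$ such columns with the columns of $X$, and the contenders with its rows. In this submatrix, enter 1 where $X$ has 1, and a uniform element of $\{2,\dots,q\}$ where $X$ has 0. Draw all remaining entries uniformly. If $X$ is $q$-random, the table is uniform.

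Give column 1 weight 1 for $\mathsf{Max}$ and weight 0 for $\mathsf{Lex}$. For $C\subseteq J$, give the columns of $C$ weight $2\theta/3$, and all remaining columns weight 0.

- For $\mathsf{Max}$, Observation 11 shows that exactly $s_X(C)$ rows lie on the low-score side of the target.
- For $\mathsf{Lex}$, no row is strictly smaller than the target. The rows before it are the tied rows of smaller index, and there are $s_X(C)$ of them.

Thus the target's position determines $s_X(C)$. For each column in $J$, put mass 1 on weight 0 and mass $y$ on weight $2\theta/3$. Applying Lemma 3 for every $k$ and taking differences evaluates $\sum_{C\subseteq J}y^{|C|}s_X(C)^h$. Interpolation gives the coefficient of $y^h$, which is $F_h(X|_J)$. ∎

*Proof of Lemma 14.* We follow the scheme of [5, 10, 12]. For a 0/1 matrix with $h$ row classes and $h$ column classes, let $G(X)$ count the all-one submatrices that use exactly one row from each row class and one column from each column class.

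**Encoding the formula.** Split the variables evenly into $h$ groups, and do the same with the clauses. Column class $c$ lists all assignments to variable group $c$. Row class $a$ lists the assignments to the variables of clause group $a$ that satisfy this group. An entry is 1 when the two assignments are consistent. The matrix has the stated dimensions, and $G(X)$ is the number of satisfying assignments.

**Passing to parity.** Multiply each column by an independent random bit. Modulo 2, the value of $G$ is a multilinear polynomial in these bits, with a distinct monomial of degree $h$ for each satisfying assignment. It vanishes if the formula is unsatisfiable. Otherwise it equals 1 with probability at least $2^{-h}$, as does every nonzero multilinear polynomial of degree $h$ over $\mathbb F_2$. Hence $3\cdot2^h$ evaluations of $G$ modulo 2 decide satisfiability with error at most $\exp(-3)<1/20$.

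**Randomizing the entries.** Independently for each entry $x$, draw a vector of $q$ bits. If $x=1$, it is a uniform unit vector. If $x=0$, it is the zero vector with probability $1/2$, and otherwise a uniform vector with two ones. The bits sum to $x$ modulo 2, and each bit equals 1 with probability $1/q$.

For $\phi:[h]^2\to[q]$, let $X^\phi$ use bit number $\phi(a,c)$ throughout the block of row class $a$ and column class $c$. Each $X^\phi$ is $q$-random. Every monomial of $G$ contains exactly one entry from each block, so
$$G(X)\equiv\sum_\phi G(X^\phi)\pmod2.$$

**Removing the classes.** The function $F_h$ counts pairs of a sequence of $h$ rows and a set of $h$ columns that meet only in ones. Inclusion–exclusion retains the pairs that use every class:
$$h!\,G(X^\phi)=\sum_{U,V\subseteq[h]}(-1)^{|U|+|V|}F_h(X^\phi_{U,V}).$$
Here $X^\phi_{U,V}$ keeps the row classes in $U$ and the column classes in $V$, and is again $q$-random. In total we use at most $3\cdot8^hq^{h^2}=2^{O(h^2)}$ matrices. ∎

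*Proof of Theorem 12.* For the first part, suppose that an algorithm has expected cost $m^{o(\log m)}$. Fix $\varepsilon>0$ and apply Lemma 14 with $h=\lceil\varepsilon\sqrt v\rceil$. Choose $m=2^{\Theta(\sqrt v/\varepsilon)}$ large enough to apply Lemma 13 to every resulting matrix.

Each table is uniform, so each evaluation of $F_h$ takes expected time $m^{o(\log m)}=2^{o(v)}$. The probability that any embedding fails is $o(1)$. By linearity of expectation, the total expected time is $2^{O(\varepsilon^2v)}$, with a constant independent of $\varepsilon$. Stopping at twenty times this bound gives a bounded-error algorithm, which contradicts rETH for small $\varepsilon$.

For the second part, suppose that the problem is sometimes solvable in time $m^{o(\sqrt{\log m})}$. Take $h=\lceil v^{1/3}\rceil$ and $m=2^{\lceil Cv^{2/3}\rceil}$. For a large constant $C$, Lemma 14 produces at most $m^{1/4}$ matrices, each with at most $\sqrt m/(2q)$ rows and columns. Fix $\varepsilon>0$ and allow time $2^{\varepsilon v}$ per query. For large $v$, this exceeds the assumed cost bound. We amplify the success probability by Yao's direct-product argument [20].

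Fix the dimensions of one of the matrices, and let $t=\lfloor\sqrt m\rfloor$. A *trial* takes matrices $X_1,\dots,X_t$ of these dimensions, places them side by side, and uses Lemma 13 to compute every $F_h(X_i)$. It succeeds if the embedding succeeds and all queries finish in time. A successful trial is always correct. For independent $q$-random matrices the table is uniform, so a trial succeeds with probability at least $\mu=m^{-a}$ for a constant $a$.

Call $X$ *bad for position $i$* if the success probability conditioned on $X_i=X$ is below $\mu/(2t)$. Let $\beta_i$ be the probability that a $q$-random matrix is bad for position $i$. Distinguishing whether some position holds a bad matrix gives
$$\mu\le\prod_{i=1}^t(1-\beta_i)+\frac\mu2.$$
Therefore $\beta_i\le\ln(2/\mu)/t$ for some $i$.

To evaluate $F_h(X)$, try every position $\lceil2tm/\mu\rceil$ times, each time filling the other positions with fresh $q$-random matrices. For $q$-random $X$, all trials fail with probability at most
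$$\frac{\ln(2/\mu)}{t}+\exp(-m)=O\Bigl(\frac{\log m}{\sqrt m}\Bigr).$$
By a union bound, all of the at most $m^{1/4}$ evaluations succeed with probability $1-o(1)$. The total time is $m^{O(1)}2^{\varepsilon v}=2^{\varepsilon v+o(v)}$, which again contradicts rETH for small $\varepsilon$. ∎
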